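# How Few Models Can a Hard Sentence Have? A Threshold for Symmetric Weighted First-Order Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Beame, Van den Broeck, Gribkoff and Suciu gave an FO³ sentence whose labeled models are #P₁-complete to count. Over a domain of size $n$, it represents each accepting computation by $n!$ models. We study how far the number of models of a hard sentence can be reduced. For every $k\ge3$ we construct an FO$^k$ sentence that has at most $(n/k)^n$ models and is still #P₁-complete. Our main result is a converse that matches this bound as $k$ grows. There are constants $0<\varepsilon_k<1$, with $\varepsilon_k=O(\log k/\sqrt k)$, such that every relational FO$^k$ sentence with at most $((1-\varepsilon_k)n/k)^n$ models for all large $n$ has polynomial time data complexity, under any symmetric rational weights. The exponential generating function of its model count also has a closed form. No assumption is made on the arities or the quantifier pattern. We also prove, unconditionally, that the factor $n!$ in the encoding of #P₁ by unweighted model counts can be lowered by any exponential factor, and by no more.

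## 1. Introduction

Exact inference in a Markov Logic Network (MLN) reduces to counting the models of a first-order sentence. For a sentence $\Phi$, let $\mathrm{FOMC}(\Phi,n)$ be the number of its models with domain $[n]=\{1,\dots,n\}$. In the symmetric weighted variant, WFOMC, every tuple contributes a factor that depends only on its relation symbol and its truth value. We study data complexity, so the sentence is fixed and $n$ is given in unary.

Beame et al. [3] proved that this problem is #P₁-complete for a sentence with three variables. Their sentence orders the domain and runs a Turing machine along the order, so it has at least $n!$ models whenever it has one. The hard constraints of an MLN may leave far fewer possible worlds than that. We ask whether inference can remain hard when they do.

**Example 1.1.** In entity resolution, a hard constraint says that $\mathrm{Same}(x,y)$ is an equivalence relation. Its models are counted by the Bell numbers, which grow like $(\Theta(n/\log n))^n$. Suppose instead that every class must have exactly $d$ elements and that the classes are linearly ordered. When $d$ divides $n$ there are $n!/(d!)^{n/d}$ models, roughly $(n/d)^n$. A Turing machine can run along the order of the classes.

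The second constraint suggests a way to make hard sentences sparser. An arbitrary sentence could try many others, using relations of high arity and any pattern of quantifiers. We prove that none does substantially better, unless #P₁ is computable in polynomial time.

### Results on Data Complexity

For each $k\ge3$, some FO$^k$ sentence with at most $(n/k)^n$ models is #P₁-complete (Theorem 3.1). Every FO$^k$ sentence with at most $((1-\varepsilon_k)n/k)^n$ models for all large $n$ has WFOMC in PTIME, where $\varepsilon_k\to0$ (Theorem 3.2). In particular, if the hard constraints of an MLN admit $o(n)^n$ worlds, then inference is in PTIME for all first-order soft constraints and queries.

Earlier work draws the boundary of tractability mainly through syntax. It covers two-variable logic [16], counting quantifiers [8], prefix classes [7], order axioms [15] and unary functions [9]. Zou et al. [17] count graphs under a structural assumption, bounded treewidth. Here the hypothesis is only a numerical bound on the answer, and the structure has to be deduced from it. We know of no earlier criterion of this kind for arbitrary first-order sentences.

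### Closed Formulas and the Factor $n!$

It is argued in [3] that hardness rules out closed formulas for model counts in general. We show that below the threshold a closed formula always exists: the exponential generating function is built from $x$ and rational numbers by addition, multiplication and $\exp$.

It is also shown in [3] that $n!\,f(n)$ is a model count for every $f\in\#\mathrm P_1$. We prove that the best factor that can replace $n!$ is $n!/2^{\Theta(n)}$ (Corollary 3.5). Neither result needs a complexity assumption.

### Growth Rates of Classes of Structures

The closest earlier results are gaps in labeled growth rates. Balogh, Bollobás and Weinreich [2] proved such gaps for hereditary graph classes, and Laskowski and Terry [11] for hereditary classes of any arity. Bodor, Braunfeld and Hanson [4] obtained gaps near factorial growth for $\omega$-categorical structures and hereditary graph classes. The models of a sentence need not be closed under substructures, so these results do not apply to them.

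We work with the automorphism group of a single finite model, and we use several existing ideas. Large permutation groups are known to be governed by alternating groups [1, 14], and Lemma 3.9 is a quantitative form of this principle. Extracting 3-cycles from commutators is classical [5]. Our trees resemble Lachlan's tree-decomposable structures [10], and deleting repeated subtrees is a standard kernelization step [6]. What we add is a canonical reduction that applies to every finite structure, preserves FO$^k$, and can be reversed with exact counts.

Section 2 fixes notation. Section 3 states and proves the results, and Section 4 lists open problems. Three elementary lemmas are proved in the appendix.

## 2. Background

**Model counting.** Vocabularies are finite and relational, equality is allowed, and domains are finite and nonempty. FO$^k$ consists of the sentences with at most $k$ distinct variables. Given rational weights $w_R,\bar w_R$, a structure $A$ on $[n]$ has weight
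$$W(A)=\prod_R w_R^{|R^A|}\,\bar w_R^{\,n^{\mathrm{arity}(R)}-|R^A|}.$$
$\mathrm{WFOMC}(\Phi,n)$ is the total weight of the models of $\Phi$ on $[n]$. An $n$-element structure $A$ has $n!/|\mathrm{Aut}\,A|$ copies on $[n]$.

**Hard sentences.** #P₁ is #P restricted to unary inputs, and hardness is under polynomial time Turing reductions. We use two facts from [3, Lemmas 3.8 and 3.9, Appendix B].

1. For every $f\in\#\mathrm P_1$, some sentence has exactly $n!\,f(n)$ models on $[n]$.
2. For some #P₁-complete $f_1$, this sentence $\Theta_1$ is in FO³ and has arity at most two. The function $f_1$ is computed by a linear time counting machine, so $f_1(n)\le\lambda^n$ for a constant $\lambda\ge1$.

**Permutation groups.** The *support* of a permutation is the set of points it moves. Praeger and Saxl [13] proved that a primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $4^m$. For $m\ge7$, the group $\mathrm{Alt}(m)$ is simple, has trivial centralizer in $\mathrm{Sym}(m)$, and has only the automorphisms induced by $\mathrm{Sym}(m)$ [5].

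**Closed forms.** Put $F_\Phi(x)=\sum_{n\ge1}\mathrm{FOMC}(\Phi,n)x^n/n!$. Let $\mathcal E$ be the smallest $\mathbb Q$-algebra of power series that contains $x$, and contains $\exp F$ whenever it contains a series $F$ with $F(0)=0$. For equivalence relations, $F_\Phi=e^{e^x-1}-1\in\mathcal E$. We write $\exp_{\ge s}(y)=\sum_{t\ge s}y^t/t!$.

## 3. Data Complexity

### 3.1 Lower Bounds

**Theorem 3.1.** *For every $k\ge3$ there is an FO$^k$ sentence $\Psi_k$, of arity at most two, such that FOMC for $\Psi_k$ is #P₁-complete and $\mathrm{FOMC}(\Psi_k,n)\le(n/k)^n$ for all $n$.*

### 3.2 Upper Bounds

Our main theorem limits any further improvement.

**Theorem 3.2.** *There are constants $0<\varepsilon_k<1$ for $k\ge3$, with $\varepsilon_k=O(\log k/\sqrt k)$, such that the following holds. If $\Phi$ is an FO$^k$ sentence and*
$$\mathrm{FOMC}(\Phi,n)\le\Big(\frac{(1-\varepsilon_k)\,n}{k}\Big)^n\quad\text{for all large }n,$$
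*then $F_\Phi\in\mathcal E$, and symmetric WFOMC for $\Phi$ is in PTIME for all rational weights.*

Call a sentence *sparse* if $\mathrm{FOMC}(\Phi,n)^{1/n}=o(n)$. Let $\log^{(h)}$ be the $h$-fold iterated natural logarithm.

**Corollary 3.3.** *For any FO sentence $\Phi$, the following are equivalent, and they imply that WFOMC for $\Phi$ is in PTIME.*

1. *$\Phi$ is sparse.*
2. *$F_\Phi\in\mathcal E$.*
3. *For some $h$ and all large $n$, $\mathrm{FOMC}(\Phi,n)\le(n/\log^{(h)}n)^n$.*

For instance, no sentence has $(\Theta(n/\log^*n))^n$ models.

**Corollary 3.4.** *Fix an MLN with rational multiplicative weights whose hard constraints, taken over its full vocabulary, form a sparse sentence. The probability of any fixed FO query, when defined, is computable in time polynomial in $n$.*

Call a positive function $g$ a *universal factor* if, for every $f\in\#\mathrm P_1$, some sentence has exactly $g(n)f(n)$ models on $[n]$ for all $n$.

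**Corollary 3.5.** *For every $d\ge1$, the function $n!/(d!)^{\lfloor n/d\rfloor}$ is a universal factor. Every universal factor is at least $n!/C^n$, for some constant $C$ and all $n$.*

### 3.3 Proofs

#### Proof of Theorem 3.1

Let $d=k-1$ and $\gamma=(d!)^{1/(d-1)}$. Since
$$e^d>\prod_{i=1}^d(1+1/i)^i=k^d/d!,$$
the number $\theta=k/(e\gamma)$ is less than 1. Choose $b=d^h$ so large that $(\lambda\gamma)^{1/b}\le\theta^{-1/2}$ and that $en\theta^{n/2}\le1$ for all $n\ge b$.

Let $E_0$ denote equality, and add binary symbols $E_1,\dots,E_h$ to the vocabulary of $\Theta_1$. The sentence $\Psi_k$ states the following.

- For $i\ge1$, $E_i$ is an equivalence relation, and each of its classes is a union of exactly $d$ classes of $E_{i-1}$.
- The relations of $\Theta_1$ are unchanged when an argument is replaced by an $E_h$-equivalent element.
- $\Theta_1$ holds with $E_h$ in place of equality.

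The first condition needs $d+1=k$ variables and the others need three.

Models exist only when $n=bm$ for an integer $m$. The equivalence relations then describe $m$ complete $d$-ary trees of height $h$. Each tree has $(d!)^{(b-1)/(d-1)}=\gamma^{b-1}$ automorphisms, so there are $n!/(m!\,\gamma^{(b-1)m})$ choices for these relations. The other relations describe a model of $\Theta_1$ on the set of trees. Hence
$$\mathrm{FOMC}(\Psi_k,n)=n!\,f_1(m)/\gamma^{(b-1)m}.$$
One oracle call recovers $f_1(m)$, and membership in #P₁ holds for every sentence. Finally, $n!\le en(n/e)^n$ bounds the count by
$$(n/k)^n\cdot en\,\theta^n(\lambda\gamma)^{n/b}\le(n/k)^n.\qquad\blacksquare$$

#### Proof of Theorem 3.2

Suppose some symbol has arity greater than $k$. An FO$^k$ sentence cannot inspect tuples with more than $k$ distinct entries. For $n>k$, its model count is therefore either zero or at least $2^{n(n-1)}\ge n^n$. The hypothesis then leaves finitely many models, and the theorem is trivial. From now on all arities are at most $k$.

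**Bundles.** Let $X,Y,Z$ be disjoint nonempty subsets of a structure.

- A *swap* of $X,Y$ is an automorphism of order two, with support $X\cup Y$, that maps $X$ onto $Y$.
- A *rotation* of $X,Y,Z$ is an automorphism of order three, with support $X\cup Y\cup Z$, that permutes the three sets cyclically.
- A *$j$-bundle* is a family of disjoint $j$-element sets, called *petals*, any two of which have a swap. Its *width* is the number of petals.

Given a bundle $P_1,\dots,P_m$, choose a swap of $P_1$ with each other $P_i$. Write $(1,x)$ for $x\in P_1$ and $(i,x)$ for its image in $P_i$. We call these *coordinates*. The chosen swaps generate all permutations of the index $i$, so all these *index permutations* are automorphisms.

The next three lemmas are proved in Appendix A.

**Lemma 3.6 (Pumping).** *Let $B$ have a collection of bundles with disjoint unions, each with coordinates and of width at least $k$. Enlarge the domain by adding new indices to these bundles. Exactly one structure $A$ on the enlarged domain has $B$ as an induced substructure and all index permutations as automorphisms. Moreover:*

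*(a) $A$ and $B$ satisfy the same FO$^k$ sentences.*

*(b) Let $g$ be a permutation of $B$ whose support misses at least $k$ petals of each given bundle of $B$. Then $g\in\mathrm{Aut}\,B$ if and only if $g$, extended by the identity, is in $\mathrm{Aut}\,A$.*

By uniqueness, pumping also undoes the deletion of petals, provided that $k$ remain in each bundle.

**Lemma 3.7 (Rotations).** *(a) Let the supports of permutations $\pi,\rho$ intersect in $X$, and suppose that $\pi X$ and $\rho X$ are disjoint from $X$. Then $\pi\rho\pi^{-1}\rho^{-1}$ is the product of the disjoint 3-cycles $(x,\pi x,\rho x)$ for $x\in X$.*

*(b) A family of at least $k+3$ disjoint sets, any three of which have a rotation, is a bundle.*

**Lemma 3.8 (Splitting).** *Let $Q,Q'$ have a swap. Let $P$ be a petal of a bundle with coordinates, of width at least $\max(k+3,\,2|Q|+2)$. If $P$ meets $Q$ and misses $Q'$, then the copies of $P\cap Q$ in all the petals form a bundle.*

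Put
$$s(j)=k+2j+1.$$
A $j$-bundle is *wide* if its width is at least $s(j)$, and *excessive* if its width is greater than $s(j)$. A structure is *reduced* if it has no excessive bundle. The threshold grows with $j$ so that wide bundles cannot cross as the rows and columns of a grid do.

The proof has two steps. The first shows that a reduced structure has many labeled copies.

**Lemma 3.9.** *There are constants $c_k>k/e$, with $c_k=k/e+O(\sqrt k\log k)$, such that every reduced $n$-element structure has at most $c_k^n$ automorphisms.*

The second counts all structures in terms of reduced ones. A *scheme* is a finite rooted tree $S$, whose nodes are called *types*. Each type $\tau$ carries a finite set $D_\tau$, nonempty if $\tau$ is a leaf. Each non-root type $\sigma$ also carries integers $s_\sigma\ge k$ and $\ell_\sigma\ge1$.

A *tree of type $\tau$* has a root labeled $\tau$ and, for each child $\sigma$ of $\tau$ in $S$, an ordered list of at least $s_\sigma$ trees of type $\sigma$. An *$S$-tree* is a tree of the root type. The *points* of a tree are the pairs $(v,a)$, where $v$ is a node and $a\in D_{\mathrm{type}(v)}$. The *weight* $\omega(T)$ is a product over all lists in $T$, in which a list of type $\sigma$ and length $t$ contributes
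$$\frac{s_\sigma!}{t!\,\ell_\sigma^{\,t-s_\sigma}}.\tag{1}$$
Let $T_0$ be the $S$-tree whose lists all have minimum length. Embeddings and automorphisms of trees preserve roots and types, and ignore the order of lists.

We say that $S$ *presents* $B$ if the domain of $B$ is identified with the points of $T_0$ so that every automorphism of $T_0$ is an automorphism of $B$. Every $S$-tree $T$ then defines a structure $B(T)$ on its points, as follows. A tuple of at most $k$ points spans, together with the root, a subtree with at most $k$ leaves. Embed this subtree in $T_0$, and give the tuple the truth value of its image in $B$. An embedding exists because $s_\sigma\ge k$, and any two embeddings differ by an automorphism of $T_0$.

**Lemma 3.10.** *Every reduced $B$ is presented by a scheme $S_B$ such that all the structures $B(T)$ satisfy the same FO$^k$ sentences as $B$. These schemes can be chosen so that, for every isomorphism-invariant function $\varphi$ and every $n$,*
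$$\sum_{A\text{ on }[n]}\varphi(A)=n!\sum_B\frac1{|\mathrm{Aut}\,B|}\sum_T\omega(T)\,\varphi(B(T)).\tag{2}$$
*Here $B$ ranges over reduced structures up to isomorphism, and $T$ over the $S_B$-trees with $n$ points.*

We derive the theorem from these two lemmas. Put $\varepsilon_k=1-k/(ec_k)$. By Lemma 3.9, a reduced model of size $n$ has at least
$$n!/c_k^n>((1-\varepsilon_k)n/k)^n$$
labeled copies. Hence $\Phi$ has only finitely many reduced models. If $\varphi$ vanishes outside the models of $\Phi$, only these contribute to (2).

**The closed form.** Fix a reduced model $B$. Let $F_\tau$ be the sum of $\omega(T)x^{\#\text{points}(T)}$ over the trees of type $\tau$. By (1),
$$F_\tau=x^{|D_\tau|}\prod_{\sigma\text{ child of }\tau}s_\sigma!\,\ell_\sigma^{s_\sigma}\exp_{\ge s_\sigma}\!\big(F_\sigma/\ell_\sigma\big).$$
By induction from the leaves, $F_\tau(0)=0$ and $F_\tau\in\mathcal E$. By (2), $F_\Phi$ is a finite sum of series $F_{\mathrm{root}}/|\mathrm{Aut}\,B|$, so $F_\Phi\in\mathcal E$.

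**The algorithm.** The reduced models and their schemes are constants built into the algorithm. For each $B$ we must sum $\omega(T)W(B(T))$ over the trees with $n$ points.

The *profile* of a tree records its number of points. It also records, for each isomorphism class of typed trees with at most $k$ leaves, how many subtrees containing the root lie in that class. There are finitely many classes, since the scheme is fixed.

The number of tuples of a relation $R$ that span exactly a given subtree depends only on the class of that subtree. So $|R^{B(T)}|$ is a fixed linear combination of profile entries, and the profile determines $W(B(T))$.

A tree with at most $n$ points has $O(n)$ nodes, because its depth is bounded and every leaf carries a point. Its profile entries are therefore $O(n^k)$, and there are polynomially many profiles. If one tree is attached below the root of another, possibly incomplete, tree, the new profile is computable from the two old ones. Indeed, a subtree of the result consists of a subtree of the old tree and, optionally, a subtree of the attached one.

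We tabulate the total $\omega$-weight of each profile for each type, starting from the leaves of $S_B$. For each child type in turn, and each permitted length $t\le n$, we attach $t$ entries one at a time and multiply by (1). Profiles with more than $n$ points are discarded.

This takes polynomially many arithmetic operations. If $N=O(n)$ bounds the number of nodes, then $N!\prod_\sigma\ell_\sigma^N$ is a common denominator for all table entries. There are $2^{O(n)}$ trees, each of weight at most 1, so all entries have polynomially many bits. This proves Theorem 3.2, given Lemmas 3.9 and 3.10. ∎

#### Proof of Lemma 3.9

Let $c=c_k$ be the least number $c\ge2^{16}$ such that
$$m!\le c^{(m-\sqrt m)\sqrt j}\qquad\text{for all }j\ge1\text{ and }2\le m\le s(j).\tag{3}$$
Stirling's formula gives $(m!)^{1/(m-\sqrt m)}=m/e+O(\sqrt m\log m)$. So the conditions with $j=1$ hold once $c\ge k/e+O(\sqrt k\log k)$. Those with $j\ge2$ hold once $c$ exceeds $\sup_{j\ge2}(O(kj))^{1/\sqrt j}=O(k^{1/\sqrt2})$, which is $o(k)$. The condition with $j=1$ and $m=k$ forces $c>k/e$. Thus $c_k$ has the stated size.

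Suppose that $A$ has $n$ elements and $|\mathrm{Aut}\,A|>c^n$. We find an excessive bundle.

**A minimal subgroup.** For $H\le\mathrm{Aut}\,A$, let $\psi(H)=\sum_\Omega\sqrt{|\Omega|}$, summed over the orbits of $H$. Choose $H$ minimal under inclusion subject to
$$|H|>c^{\,n-\psi(H)}.$$
The full group satisfies this inequality and the trivial group does not. By minimality, every proper subgroup $L$ has $|H:L|>c^{\psi(L)-\psi(H)}$.

In each nontrivial orbit $\Omega$, fix a system of $m_\Omega\ge2$ blocks, of size $b_\Omega\ge1$, on which $H$ acts primitively. Suppose $L\le H$ stabilizes every block in a nonempty set $\mathcal O$ of these orbits. Then $L$ is proper. Since splitting an orbit can only increase $\psi$,
$$|H:L|>c^{\sum_{\Omega\in\mathcal O}(m_\Omega-\sqrt{m_\Omega})\sqrt{b_\Omega}}.\tag{4}$$

Apply (4) to the kernel of the action on the blocks of one orbit. As $m-\sqrt m\ge m/4$ for $m\ge2$, the induced primitive group has order greater than $16^{m_\Omega\sqrt{b_\Omega}}$. By the Praeger–Saxl theorem it contains $\mathrm{Alt}(m_\Omega)$. Its order is at most $m_\Omega^{m_\Omega}$, so
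$$m_\Omega>16^{\sqrt{b_\Omega}}\ge16\,b_\Omega.\tag{5}$$

**The petals.** The commutator subgroup $H'$ acts as $\mathrm{Alt}(m_\Omega)$ on the blocks of $\Omega$. The kernel $N_\Omega$ of this action is a maximal normal subgroup of $H'$. Choose $\Omega_0$ with $m=m_{\Omega_0}$ largest, and call $\Omega$ *linked* if $N_\Omega=N_{\Omega_0}$.

Every linked orbit has $m$ blocks. All automorphisms of $\mathrm{Alt}(m)$ come from $\mathrm{Sym}(m)$, so we can number the blocks so that $H'$ acts identically on the indices in all linked orbits. Let $P_i$ be the union of their $i$th blocks, and let $j=|P_i|$.

Let $L$ be the kernel of $H$ on the blocks of $\Omega_0$. For a linked $\Omega$ we have $[L,H']\le L\cap H'=N_\Omega$. So the action of $L$ on the blocks of $\Omega$ centralizes $\mathrm{Alt}(m)$, and is trivial. Apply (4) to all linked orbits together. Since $\sum\sqrt{b_\Omega}\ge\sqrt j$, we get
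$$m!\ge|H:L|>c^{(m-\sqrt m)\sqrt j}.$$
By (3), $m>s(j)$. It remains to show that $P_1,\dots,P_m$ is a bundle.

**The swaps.** Let $M$ be the intersection of the $N_\Omega$ over the unlinked nontrivial orbits, or $H'$ if there are none. By maximality, each of these $N_\Omega$ maps onto $H'/N_{\Omega_0}\cong\mathrm{Alt}(m)$. If two normal subgroups map onto this perfect group, so does their commutator, which lies in their intersection. Hence $M$ maps onto $\mathrm{Alt}(m)$.

By Bertrand's postulate there is a prime $p$ with $m/4<p\le m/2$. By (5), $p$ is odd and larger than every block size. The kernel of $M\to\mathrm{Alt}(m)$ stabilizes all blocks of all orbits, so its order is prime to $p$. Thus every $p$-cycle on $[m]$ lifts to an element of $M$ of order $p$. This element fixes pointwise each block that it stabilizes. Its support is therefore exactly the union of the $p$ sets $P_i$ that it moves.

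Take two such lifts whose cycles share exactly one index. By Lemma 3.7(a), their commutator is a rotation of three of the $P_i$. Conjugation by $H'$ gives a rotation of any three. By Lemma 3.7(b), the $P_i$ form a bundle, and it is excessive. ∎

#### Proof of Lemma 3.10

We remove excessive bundles in order of petal size. Let $\mathcal K_j$ be the class of structures with no excessive $i$-bundle for any $i\le j$. In particular, $\mathcal K_0$ contains all structures. In a structure from $\mathcal K_{j-1}$, a *$j$-cell* is a petal of a wide $j$-bundle, and a *$j$-cluster* is a maximal wide $j$-bundle. Automorphisms preserve both notions.

**Claim 1.** *Let $A\in\mathcal K_{j-1}$. Distinct $j$-cells are disjoint, and the $j$-clusters partition the set of $j$-cells. For $i<j$, an $i$-cluster that meets a $j$-cell lies entirely inside that cell.*

*Proof.* Let the $j$-cells $P,Q$ meet. A wide bundle containing $Q$ has more than $j$ petals, so one of them, $Q'$, misses $P$. Lemma 3.8 gives a bundle of width at least $s(j)$ with petal $P\cap Q$. This bundle is excessive if $|P\cap Q|<j$. Hence $P=Q$.

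Conjugating one swap by another shows that "being equal or having a swap" is an equivalence relation on $j$-cells. Its classes are the $j$-clusters.

Now let an $i$-cell $Q$ meet a $j$-cell $P$, with $i<j$. Let $\pi$ swap $P$ with a cell of its cluster that misses $Q$. Then $\pi Q$ is an $i$-cell that differs from $Q$ and contains $Q\setminus P$. Distinct $i$-cells are disjoint, so $Q\subseteq P$. If another cell in the cluster of $Q$ missed $P$, Lemma 3.8 would give an $i$-bundle of width at least $s(j)>s(i)$. So all cells of that cluster meet $P$, and hence lie in $P$. ∎

For a cluster $\mathcal C$, let $\ell(\mathcal C)$ be the number of automorphisms supported inside one of its cells. This does not depend on the cell.

If $B\in\mathcal K_j$, all its $j$-clusters have width exactly $s(j)$. Fix coordinates for them. Let $B[\mathbf t]$ be the result of pumping each $j$-cluster $\mathcal C$ to width $t_{\mathcal C}\ge s(j)$.

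**Claim 2.** *(a) Let $A\in\mathcal K_{j-1}$, and obtain $B$ by deleting all but $s(j)$ cells from each $j$-cluster. Then $B\in\mathcal K_j$, and its $j$-clusters are the shortened clusters of $A$.*

*(b) Let $B\in\mathcal K_j$ and $A=B[\mathbf t]$. Then $A\in\mathcal K_{j-1}$, and its $j$-clusters are the pumped clusters of $B$. For $i<j$, its $i$-clusters are the images of those of $B$ under index permutations. Corresponding clusters have the same value of $\ell$.*

*Proof.* In both parts $A$ is obtained from $B$ by pumping. Since $s(j)-2j\ge k$, Lemma 3.6(b) applies to every permutation of $B$ that moves at most $2j$ points. So for $i\le j$, a family of $i$-element subsets of $B$ is a bundle of $B$ exactly when it is a bundle of $A$. This proves (a). It also shows that the automorphisms supported inside a cell of $B$ of size at most $j$ are the same in both structures.

For (b), let $\mathcal Q$ be a wide $i$-bundle of $A$, with $i\le j$. There are two cases.

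*Case 1: some petal $P$ of a pumped cluster meets a set $Q\in\mathcal Q$ and misses another member of $\mathcal Q$.* By Lemma 3.8 the copies of $P\cap Q$ form a bundle, and $s(j)$ of them lie in $B$. Since $B\in\mathcal K_{j-1}$, this forces $i=j$ and $P=Q$. For any other $Q'\in\mathcal Q$, some index permutation $\pi$ moves $P\cup Q'$ into $B$. There $\pi Q'$ has a swap with the cell $\pi P$, so it is a cell of the same cluster. Hence $\mathcal Q$ is a subfamily of one pumped cluster.

*Case 2: every petal of a pumped cluster that meets one member of $\mathcal Q$ meets all of them.* There are then at most $i$ such petals, so an index permutation moves all of $\mathcal Q$ into $B$. If $i=j$, its image is a subfamily of a cluster of $B$, so $\mathcal Q$ is a subfamily of a pumped cluster. If $i<j$, its image has width exactly $s(i)$ and is an $i$-cluster of $B$.

Thus $A\in\mathcal K_{j-1}$. All the families listed in (b) are wide bundles of $A$, and the two cases show that they are exactly its clusters. ∎

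Let $\varphi$ be isomorphism-invariant and vanish on all sufficiently large structures. Define
$$\mu_j(\varphi)=\sum_n\frac1{n!}\sum_{A\in\mathcal K_j\text{ on }[n]}\varphi(A).$$
Equivalently, this is the sum of $\varphi(A)/|\mathrm{Aut}\,A|$ over the isomorphism classes in $\mathcal K_j$.

**Claim 3.** *With $s=s(j)$, we have $\mu_{j-1}(\varphi)=\mu_j(\varphi')$, where*
$$\varphi'(B)=\sum_{\mathbf t}\varphi(B[\mathbf t])\prod_{\mathcal C}\frac{s!}{t_{\mathcal C}!\;\ell(\mathcal C)^{t_{\mathcal C}-s}}$$
*and $\mathcal C$ ranges over the $j$-clusters of $B$.*

*Proof.* Consider the pairs $(A,B)$ of Claim 2(a), with $A$ on $[n]$. If the $j$-clusters of $A$ have widths $t_{\mathcal C}$, give the pair weight $\varphi(A)/\prod_{\mathcal C}\binom{t_{\mathcal C}}s$. The total weight is then $\sum_A\varphi(A)$.

Now fix $B\in\mathcal K_j$ on a $b$-element subset of $[n]$, and fix $\mathbf t$ with $|B[\mathbf t]|=n$. There are $(n-b)!$ ways to label the new points of $B[\mathbf t]$ by the rest of $[n]$. By Claim 2(b), each gives a pair $(A,B)$ with widths $\mathbf t$.

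Every such pair arises in this way. By Lemma 3.6(b), the swaps defining the coordinates of $B$ are automorphisms of $A$. Extend these coordinates by choosing one swap for each deleted cell. The uniqueness in Lemma 3.6 then identifies $A$ with $B[\mathbf t]$ over $B$. This also shows that $B[\mathbf t]$ is independent of the coordinates up to isomorphism, so $\varphi'$ is isomorphism-invariant.

The number of labelings that give the same $A$ equals the number of automorphisms of $B[\mathbf t]$ that fix $B$ pointwise. Such an automorphism permutes the new cells within each cluster. After composing with a unique index permutation of the new cells, we may assume that it stabilizes each cell.

For a new cell $Y$, its restriction to $B\cup Y$ is then an automorphism supported in $Y$. By Lemma 3.6(b), this restriction extends by the identity to an automorphism of $B[\mathbf t]$. The actions on the new cells can therefore be chosen independently, and the number of automorphisms is
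$$\prod_{\mathcal C}(t_{\mathcal C}-s)!\;\ell(\mathcal C)^{t_{\mathcal C}-s}.$$
So the pairs with this $B$ and $\mathbf t$ have total weight
$$(n-b)!\;\varphi(B[\mathbf t])\prod_{\mathcal C}\frac{s!}{t_{\mathcal C}!\;\ell(\mathcal C)^{t_{\mathcal C}-s}}.$$
There are $\binom nb$ choices for the domain of $B$. Dividing by $n!$ and summing proves the claim. ∎

**The scheme.** Let $B$ be reduced. By Claim 1, its cells of all sizes form a tree under inclusion, with the whole domain as root, and each cluster consists of siblings. Choose one representative cell from each cluster of children of the root. Continue recursively inside each representative.

The root and the representatives form $S_B$. Let $D_\tau$ be the set of elements of $\tau$ that lie in no smaller cell. For a representative $\sigma$ of a cluster $\mathcal C$, put $s_\sigma=s(|\sigma|)$ and $\ell_\sigma=\ell(\mathcal C)$.

Working upward, identify each representative with the points of the minimal tree of its type. Transport this identification to the other cells of its cluster by swaps. This identifies $B$ with the points of $T_0$, so that clusters correspond to lists. The swaps used generate $\mathrm{Aut}\,T_0$, which is built from symmetric groups by direct and wreath products. Hence $S_B$ presents $B$.

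**The identity.** Set $\varphi$ to zero outside size $n$, and apply Claim 3 for $j=1,\dots,n$. A structure in $\mathcal K_n$ with at most $n$ elements is reduced. The resulting sum therefore starts from a reduced $B$, with weight $1/|\mathrm{Aut}\,B|$, and chooses the widths of the $j$-clusters for $j=n,\dots,1$ in turn.

Before step $j$, the following invariant holds.

- The current structure lies in $\mathcal K_j$ and has the form $B(T)$.
- Every list in $T$ of a type $\sigma$ with $|\sigma|\le j$ has minimum length.
- For $i\le j$, the $i$-clusters are exactly the lists of the types $\sigma$ with $|\sigma|=i$, and their values of $\ell$ are $\ell_\sigma$.

This holds initially with $T=T_0$. At step $j$, form $T'$ by appending minimal trees to the lists with $|\sigma|=j$ until they have lengths $\mathbf t$. The structure $B(T')$ extends $B(T)$, and permuting the entries of these lists gives automorphisms. By Lemma 3.6 it is $B(T)[\mathbf t]$, and it satisfies the same FO$^k$ sentences as $B(T)$. Claim 2(b) gives the invariant for $j-1$.

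Sizes of types decrease strictly along each branch of $S_B$. So every $S_B$-tree arises from exactly one sequence of choices, and the factors from Claim 3 multiply to $\omega(T)$. This proves (2) and the lemma. ∎

#### Proofs of the Corollaries

*Corollary 3.3.* Every sentence lies in some FO$^k$. By Theorem 3.2, condition 1 implies condition 2 and tractability. Clearly 3 implies 1.

Assume 2. By induction on its construction, every member of $\mathcal E$ is an entire function bounded in modulus by $\exp^{(h)}(|x|)$, for some $h$ and all large $|x|$. The coefficients of $F_\Phi$ are nonnegative. Taking $r=\log^{(h)}n$ therefore gives, for large $n$,
$$\mathrm{FOMC}(\Phi,n)\le n!\,F_\Phi(r)/r^n\le n\cdot n!/r^n\le(n/r)^n.\qquad\blacksquare$$

*Corollary 3.4.* For each soft constraint $(w,\varphi(\mathbf x))$, introduce a symbol $R$ with $w_R=w$ and $\bar w_R=1$. Add the hard constraint $\forall\mathbf x\,(R(\mathbf x)\leftrightarrow\varphi(\mathbf x))$. These definitions do not change the number of models, and conjoining the query cannot increase it. The probability is thus a ratio of weighted counts of two sparse sentences. ∎

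*Corollary 3.5.* Let $f\in\#\mathrm P_1$. For each $0\le r<d$, write a sentence that does the following.

- It names $r$ distinct elements by unary predicates and excludes them from all other relations.
- It divides the remaining elements into $m\ge1$ classes of size $d$.
- It places on the set of classes, as in Theorem 3.1, a model of the sentence with $m!\,f(dm+r)$ models.

This sentence has $n!\,f(n)/(d!)^m$ models when $n=dm+r$, and none at other sizes. For $n<d$, use the sentence with $n!\,f(n)$ models, restricted to these sizes. Take the disjunction of all these sentences over disjoint vocabularies, with each disjunct declaring the other relations empty.

Conversely, let $g$ be a universal factor. Apply its definition to the indicator functions of the two sets
$$\{n:\lfloor\log_2n\rfloor\text{ is even}\},\qquad\{n:\lfloor\log_2n\rfloor\text{ is odd}\}.$$
This gives two sentences whose models have exactly these sets of sizes. Let $k\ge3$ bound their arities and numbers of variables.

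Both sets have unbounded gaps. Pumping an excessive bundle would produce an infinite arithmetic progression of model sizes, so all models of both sentences are reduced. For every $n$, one of the sentences has a model of size $n$. Lemma 3.9 now gives $g(n)\ge n!/c_k^n$. ∎

## 4. Conclusions

With $k\ge3$ variables, #P₁-hardness can be achieved with $(n/k)^n$ models. Once the count is eventually at most $((1-\varepsilon_k)n/k)^n$, it has a closed form and weighted counting is in PTIME.

Two questions remain open. First, the bounds match only as $k\to\infty$, and our constants are weak for small $k$. What is the exact threshold for a given $k$, in particular for FO³? Second, the exponent of our weighted algorithm depends on the sentence. Is there one exponent that works for all sparse sentences of a given arity?

## References

[1] L. Babai, P. J. Cameron, P. P. Pálfy. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra* 79, 1982.

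[2] J. Balogh, B. Bollobás, D. Weinreich. The speed of hereditary properties of graphs. *J. Combin. Theory B* 79, 2000.

[3] P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015. arXiv:1412.1505.

[4] B. Bodor, S. Braunfeld, J. E. Hanson. Labelled growth rates of ω-categorical structures and applications in choiceless set theory. arXiv:2509.12656, 2025.

[5] J. D. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.

[6] J. Gajarský, P. Hliněný. Kernelizing MSO properties of trees of fixed height, and some consequences. *Log. Methods Comput. Sci.* 11, 2015.

[7] A. Kuusisto, C. Lutz. Weighted model counting beyond two-variable logic. *LICS*, 2018.

[8] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70, 2021.

[9] O. Kuželka. Unary functions, automorphisms, and unlabeled first-order model counting. arXiv:2608.30580, 2026.

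[10] A. H. Lachlan. ℵ₀-categorical tree-decomposable structures. *J. Symbolic Logic* 57, 1992.

[11] M. C. Laskowski, C. A. Terry. Jumps in speeds of hereditary properties in finite relational languages. arXiv:1803.10575, 2018.

[12] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[13] C. E. Praeger, J. Saxl. On the orders of primitive permutation groups. *Bull. London Math. Soc.* 12, 1980.

[14] L. Pyber. Asymptotic results for permutation groups. In *Groups and Computation*, DIMACS Series 11, 1993.

[15] J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.

[16] G. Van den Broeck, W. Meert, A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.

[17] K. Zou, Y. Wang, Y. Chang, Y. Wang, O. Kuželka. Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties. arXiv:2612.00871, 2026.

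## Appendix A. The Lemmas on Bundles

### A.1 Proof of Lemma 3.6: Pumping

A tuple $\mathbf a$ of length at most $k$ meets at most $k$ petals of each bundle. So some index permutation $\pi$ moves it into $B$. We must give $R(\mathbf a)$ the truth value that $R(\pi\mathbf a)$ has in $B$, which proves uniqueness. Two images of $\mathbf a$ in $B$ differ by a permutation of the old indices, which is an automorphism of $B$. The definition is therefore consistent, and $A$ exists.

(a) We use the $k$-pebble game [12]. Duplicator maintains that some index permutation maps the pebbled tuple of $A$ to that of $B$. Such a position is a partial isomorphism. When a pebble is lifted, at most $k-1$ indices of each bundle remain in use, so an unused index is available on both sides. Duplicator can thus answer every move.

(b) An automorphism of $A$ supported in $B$ restricts to an automorphism of $B$. Conversely, let $g\in\mathrm{Aut}\,B$ and let $\mathbf a$ be a tuple of $A$ of length at most $k$. By the hypothesis on $g$, some index permutation $\pi$ takes $\mathbf a$ into $B$ while moving only petals that miss the support of $g$. Then $\pi$ commutes with $g$, and
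$$R(\mathbf a)\iff R(\pi\mathbf a)\iff R(g\pi\mathbf a)\iff R(\pi g\mathbf a)\iff R(g\mathbf a).\qquad\blacksquare$$

### A.2 Proof of Lemma 3.7: Rotations

(a) The set $\pi X$ misses the support of $\rho$, and $\rho X$ misses the support of $\pi$. Let $\sigma=\prod_{x\in X}(x,\pi x)$. It agrees with $\pi$ on the support of $\rho$, so $\pi\rho\pi^{-1}=\sigma\rho\sigma$. Composing from right to left,
$$\pi\rho\pi^{-1}\rho^{-1}=\sigma\cdot\rho\sigma\rho^{-1}=\prod_{x\in X}(x,\pi x)(\rho x,\pi x)=\prod_{x\in X}(x,\pi x,\rho x).$$

(b) Any two of the sets lie in a subfamily $X_1,\dots,X_m$ with $m$ odd and $m\ge k+2$. For each $1\le i\le(m-1)/2$, use a rotation of $X_1,X_{2i},X_{2i+1}$ to identify the last two sets with $X_1$. These rotations act on indices as the 3-cycles $(1,2i,2i+1)$, which generate $\mathrm{Alt}(m)$.

A tuple of length at most $k$ misses at least two of the sets. On that tuple, every permutation of the indices therefore agrees with an even one. So all permutations of the indices preserve all relations. The transpositions are the required swaps. ∎

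### A.3 Proof of Lemma 3.8: Splitting

Number the petals so that $P=P_1$, and let $X_i$ be the copy of $P\cap Q$ in $P_i$. Let $\rho$ be a swap of $Q,Q'$. At most $2|Q|$ petals meet $Q\cup Q'$, so we may assume that $P_2$ and $P_3$ miss it.

For $i=2,3$, the supports of $\rho$ and of the index transposition $(1,i)$ intersect exactly in $X_1$. Both permutations move $X_1$ off itself. Lemma 3.7(a) gives a rotation of $X_1,X_i,\rho X_1$.

Identify the four disjoint sets $X_1,X_2,X_3,\rho X_1$ using the coordinates and $\rho$. Both rotations respect this identification, and together they generate $\mathrm{Alt}(4)$ on the four sets. In particular there is a rotation of $X_1,X_2,X_3$. Conjugating by index permutations gives a rotation of any three of the $X_i$, and Lemma 3.7(b) applies. ∎
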